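# A Short Analysis of Reduced Error Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree that fits nothing but noise should be pruned to a single leaf. The main result of Elomaa and Kääriäinen (2001) is that Reduced Error Pruning rarely does so: the probability is bounded by a function that decays exponentially in the number of safe nodes of the tree. Their derivation passes through three structural theorems and Slud's inequality for binomial tails.

We give a short, self-contained proof of their bound, with the same constants. The structural part becomes one chain of inequalities, and Slud's inequality gives way to the Cauchy–Schwarz and arithmetic–geometric mean inequalities.

The original bound was derived by neglecting ties and the possibility that the rarer class prevails. We show that it is false without these two simplifications. Our argument also yields a corrected bound that needs neither.

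## 1. Introduction

Most decision tree learners first grow a tree that fits the training data and then prune the parts that seem accidental. The second phase works less well than one would hope. Pruned trees keep growing with the sample long after their accuracy has leveled off (Oates & Jensen, 1997).

*Reduced Error Pruning*, or REP (Quinlan, 1987), is simple enough for this failure to be studied mathematically. Elomaa and Kääriäinen (2001) did so for pure noise, where each of $n$ pruning examples is positive with probability $p>1/2$, whatever its attribute values. They singled out certain *safe nodes* of the tree and showed that the tree can shrink to a leaf only if these nodes agree on a majority class. For a tree with $k$ safe nodes, each reached by some example, they arrived at the bound

$$
\Phi(t)^{k/2},\qquad\text{where}\quad t=\frac{(p-1/2)\,r}{\sqrt{r\,p(1-p)}},\quad r=\frac{2n}{k}, \tag{1}
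$$

and $\Phi$ is the standard normal distribution function.

They present (1) as a bound on the pruning probability after two stated simplifications. Agreement on the negative class is taken never to occur, and "more than half negative" is identified with "at least half negative." The event being bounded is therefore that every safe node has a strict positive majority.

In this paper we prove that bound for all $n$, $k$, and $p$ and for every allocation of the examples to the safe nodes. No estimate of a binomial coefficient or binomial tail is imported. The same proof shows that the actual pruning probability, with nothing neglected, is at most $2\,\Phi(\sqrt{t^2+3}\,)^{k/2}$. Some correction is unavoidable, since this probability can exceed (1).

Section 2 specifies the algorithm and Section 3 describes the earlier analyses. Section 4 treats the deterministic properties of REP, and Section 5 proves the bounds. Section 6 traces the origins of the tools, and Section 7 concludes.

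## 2. The Pruning Algorithm

Let $T$ be a binary decision tree with at least one internal node. Its leaves carry the labels, positive or negative, that they received in training. The pruning examples are routed from the root to the leaves. For an internal node $v$, let $\mu(v)$ be the smaller of the two class counts among the examples that reach $v$. This is the number of errors that a *majority leaf* would make in place of $v$.

REP visits the nodes bottom-up. It *prunes* an internal node, replacing the subtree there by a majority leaf, whenever this does not increase the number of errors. Let $e(v)$ be the number of errors of the subtree at $v$ just after the visit to $v$. For an original leaf, $e(v)$ counts the errors of its training label. For an internal node with children $v_0$ and $v_1$,

$$
e(v)=\min\{\mu(v),\,e(v_0)+e(v_1)\},\qquad v\text{ is pruned}\iff e(v)=\mu(v). \tag{2}
$$

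The following terms, due to Elomaa and Kääriäinen (2001), refer to the tree before pruning. An internal node is *safe* if it has a leaf as a child and none of its proper ancestors does. It is *interior* if neither it nor any ancestor has a leaf as a child. Thus the root is interior or safe, and so is each child of an interior node. Every path from the root to a leaf contains exactly one safe node, so the safe nodes $z_1,\dots,z_k$ partition the pruning examples.

## 3. Previous Work

Quinlan (1987) stated that REP finds the smallest of the most accurate prunings, and Esposito, Malerba, and Semeraro (1997) outlined a proof. Oates and Jensen (1999) explained how pruning below a noise-fitting node makes that node unlikely to be pruned. Their model assumes equal class proportions in all descendants at a given depth.

Elomaa and Kääriäinen (2001) removed this assumption, and theirs is the only derivation of (1) that we know. They first prove Quinlan's claim (their Theorem 1) and show by cases that retaining a subtree protects the interior nodes above it (their Theorem 2). From these results they characterize the trees that shrink to a leaf (their Theorem 4). Finally, they select $k/2$ safe nodes with at most $2n/k$ examples each and apply the inequality of Slud (1977) to every one of them.

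The quantitative content of that derivation lies in Slud's inequality, which is laborious to prove even for central tails (see Telgarsky, 2009, Appendices B and C). The inequality also requires an integer threshold (Telgarsky, 2009, Remark 6.2). At a node with $m$ examples it is applied with threshold $m/2$, which leaves a gap for odd $m$. For example, with $m=1$ and $p=0.6$ a negative majority has probability $0.4$, whereas their Inequality 1 gives a lower bound above $0.41$. The proof below avoids this step.

## 4. Deterministic Properties of REP

We begin with optimality. Nothing later depends on it, but it has a brief proof by the standard dynamic programming argument for tree pruning (Breiman, Friedman, Olshen, & Stone, 1984). A *pruning* of $T$ results from replacing the subtrees at zero or more internal nodes by majority leaves.

**Theorem 1** *Among the prunings of $T$ with the fewest errors on the pruning examples,* REP *returns the smallest.*

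**Proof** Order prunings lexicographically by the pair (errors, leaves), and use induction from the leaves, where there is no choice. At an internal node $v$, a pruning is either the majority leaf, with pair $(\mu(v),1)$, or it combines prunings of the two subtrees, whose pairs add. By induction the best pruning of the second kind combines those found by REP. It has $e(v_0)+e(v_1)$ errors and at least two leaves. Hence the majority leaf is best exactly when $\mu(v)\le e(v_0)+e(v_1)$, which is when REP chooses it. □

The proof also covers other ways of labeling new leaves, if $\mu(v)$ is read as the error of the leaf that would replace $v$. From here on we use the labeling of Section 2.

The next statement is Theorem 4 of Elomaa and Kääriäinen (2001). The inequality $\mu(v_0)+\mu(v_1)\le\mu(v)$ also appears in their argument. Here it serves to remove the minimum from (2) at every interior node.

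**Theorem 2** *Let $y$ be a class that at least half of the pruning examples have. Then* REP *reduces $T$ to a leaf if and only if every safe node is pruned and, at every safe node, at least half of the examples have class $y$.*

**Proof** Both children of an interior node $v$ are internal, and a sum of minima is at most the minimum of the sums. Hence
$$
e(v_0)+e(v_1)\le\mu(v_0)+\mu(v_1)\le\mu(v),
$$
and (2) gives $e(v)=e(v_0)+e(v_1)$. Let $d_i$ count the examples at $z_i$ whose class is not $y$. Expanding from the root down to the safe nodes, we obtain

$$
e(\mathrm{root})=\sum_{i=1}^k e(z_i)\;\le\;\sum_{i=1}^k\mu(z_i)\;\le\;\sum_{i=1}^k d_i=\mu(\mathrm{root}).
$$

Both inequalities hold term by term. By (2), the root is therefore pruned if and only if $e(z_i)=\mu(z_i)$ and $\mu(z_i)=d_i$ for every $i$. These are the two stated conditions. □

## 5. Probabilistic Analysis of REP

Fix the tree and the attribute values of the $n$ pruning examples. Suppose that $n_i\ge1$ examples reach $z_i$, so that $\sum_i n_i=n$. The class labels are drawn independently, each being positive with probability $p$, where $1/2\le p<1$. Write $q=1-p$ and $\rho=4pq\in(0,1]$.

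### 5.1 The Majority at One Node

The only probabilistic tool we need comes from comparing a sequence of labels with its opposite.

**Lemma 3** *For $m\ge1$ independent labels and either class $y$,*

$$
\begin{aligned}
\mathbf{Pr}\{\text{more than half are positive}\}^2&\le 1-\rho^m/2,\\
\mathbf{Pr}\{\text{at least half have class }y\}^2&\le 1-\rho^m/8.
\end{aligned}
$$

**Proof** Let $P(x)$ be the probability of the label sequence $x$, and let $\bar x$ be $x$ with every label switched. Then $P(x)P(\bar x)=(pq)^m$. Let $A$ be a set of sequences with probability $a$, and let $D\subseteq A$ be such that $\bar x\notin A$ for all $x\in D$. By the Cauchy–Schwarz inequality,

$$
1-a^2\;\ge\;2a(1-a)\;\ge\;2\Big(\sum_{x\in D}P(x)\Big)\Big(\sum_{x\in D}P(\bar x)\Big)\;\ge\;2\,|D|^2(pq)^m .
$$

For the first claim, let $A=D$ consist of the sequences with a strict positive majority and the tied sequences that begin with a positive label. Exactly one of $x$ and $\bar x$ lies in this set, so $|D|=2^m/2$.

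For the second claim, let $A$ consist of the sequences in which at least half of the labels are $y$, and $D$ of those in which more than half are. Switching the first label maps the tied sequences injectively to untied ones. So at least half of all sequences are untied, and by symmetry $|D|\ge 2^m/4$. □

### 5.2 The Bound for the Whole Tree

Part (i) below is the bound of Elomaa and Kääriäinen, and part (ii) is its counterpart without simplifications.

**Theorem 4** *Let $t$ be as in (1).*

*(i) The probability that every safe node has a strict positive majority is at most*
$$
\big(1-\rho^{n/k}/2\big)^{k/2}\;\le\;\Phi(t)^{k/2}.
$$

*(ii) The probability that* REP *reduces $T$ to a leaf is at most*
$$
2\big(1-\rho^{n/k}/8\big)^{k/2}\;\le\;2\,\Phi\big(\sqrt{t^2+3}\,\big)^{k/2}.
$$

**Proof** For $0\le\gamma\le1$, two uses of the arithmetic–geometric mean inequality give

$$
\prod_{i=1}^k\big(1-\gamma\rho^{n_i}\big)\;\le\;\Big(1-\frac{\gamma}{k}\sum_{i=1}^k\rho^{n_i}\Big)^{k}\;\le\;\big(1-\gamma\rho^{n/k}\big)^k. \tag{3}
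$$

The labels at different safe nodes are independent, so Lemma 3 and (3) with $\gamma=1/2$ give the first bound in (i). By Theorem 2, $T$ is reduced to a leaf only if one of the two classes holds at least half of the examples at every safe node. Lemma 3 and (3) with $\gamma=1/8$, applied to each class, give the first bound in (ii).

It remains to express the bounds through $\Phi$. For $s\ge0$,

$$
1-\Phi(s)=\int_0^\infty\frac{e^{-(s+u)^2/2}}{\sqrt{2\pi}}\,du\;\le\;e^{-s^2/2}\int_0^\infty\frac{e^{-u^2/2}}{\sqrt{2\pi}}\,du=\frac{e^{-s^2/2}}{2}.
$$

Since $(p-1/2)^2=1/4-pq$, we have $t^2/2=(1/\rho-1)\,n/k$. From $1/\rho\le e^{1/\rho-1}$ it follows that $\rho^{n/k}\ge e^{-t^2/2}$. Taking $s=t$ now gives $1-\Phi(t)\le\rho^{n/k}/2$. Taking $s=\sqrt{t^2+3}$ and using $e^{3/2}>4$ gives $1-\Phi(s)\le\rho^{n/k}/8$. □

### 5.3 Implications

By part (ii), the pruning probability is at most $2\exp(-k\rho^{n/k}/16)$. For fixed $p$ and bounded $n/k$ it decays exponentially in $k$. Thus the conclusion of the original analysis survives when ties and negative majorities are counted.

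The bounds depend on the attribute values only through the requirement that no safe node is empty. If the attribute values are random and independent of the labels, the bounds therefore hold conditionally on that event. If some safe nodes are empty, they can be left out of the product (3). Part (ii) then holds with $k$ denoting the number of nonempty safe nodes.

### 5.4 Limitations

The bound in part (ii) cannot be replaced by (1).

**Example** Let $p=0.6$, and suppose that all examples reaching a safe node continue to the same leaf child of it. Then every safe node is pruned, whatever the labels. We use the estimate $\Phi(s)\le 1/2+0.4s$ for $s\ge0$.

If each safe node receives two examples, then by Theorem 2 the tree is reduced to a leaf with probability at least $(1-q^2)^k=0.84^k$. Here $t<0.41$, so $\Phi(t)^{k/2}<0.664^{k/2}<0.82^k$. Neglecting ties can thus change the answer by a factor exponential in $k$.

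Averaging over the allocations with no empty safe node does not restore (1) in general. For $k=2$ and $n=3$, every such allocation has counts 1 and 2. The tree is then reduced to a leaf with probability $1-pq^2-qp^2=0.76$, whereas $t<0.36$ and $\Phi(t)<0.65$.

Like the original analysis, ours measures the tree by its number of safe nodes, which can be far below its number of leaves. We have not revisited the separate results of Elomaa and Kääriäinen on the size of unpruned trees, or their approximations for uniformly routed examples.

## 6. Related Work

The technique of Lemma 3 is classical. The same use of the Cauchy–Schwarz inequality bounds the error of a hypothesis test from below in terms of the Bhattacharyya coefficient (Kailath, 1967; Tsybakov, 2009, Chapter 2). In our case $\rho^{m/2}$ is that coefficient for $m$ tosses of two coins with biases $p$ and $q$. Berend and Kontorovich (2013) pair opposite sequences in their study of weighted majority votes, and Kontorovich and Avital (2024) give sharper bounds on the error of such votes. Telgarsky (2009) obtains much finer estimates of central binomial tails from a random walk identity and Stirling's formula.

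What we add on the probabilistic side is the observation that the classical estimate suffices for (1). Selecting half of the safe nodes costs a factor of two in the exponent and another in $r$. Inequality (3) uses all of the nodes, and those two factors leave enough room to dispense with Slud's inequality.

## 7. Conclusion

We have derived the exponential bound for REP from two facts. Errors add up exactly above the safe nodes, so the tree can shrink to a leaf only if all of them share a majority class. A label sequence and its opposite have a fixed product of probabilities, so no safe node with few examples is certain to have that majority. These facts give the bound of Elomaa and Kääriäinen with its original constants, together with a bound on the exact pruning probability. Their question of how the number of safe nodes grows with the training set is not addressed here.
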